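# A short proof of the convergence of an inexact DC algorithm for sparse and low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact difference-of-convex algorithm with sieving strategy (siDCA) of Ding, Song and Yu is considered. Their main theorem says that its iterates form a sequence of finite length which converges to a stationary point. A short proof is given that does not invoke the Kurdyka–Łojasiewicz theory. At each level of the surrogate objective, the shortest admissible step is selected. The selected steps form a bounded semialgebraic curve, and one differentiation shows that the variation of this curve bounds the length of every run. Beyond basic convex analysis, only the Tarski–Seidenberg principle and the one-variable monotonicity theorem are used. The length bound is uniform over starting points in a sublevel set, and the restricted isometry assumption of the original analysis is removed.

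**Keywords:** Matrix recovery, Inexact difference-of-convex algorithm, Sequential convergence, Finite length, Semialgebraic curve

## 1. Introduction

Matrices that are both sparse and of low rank arise in covariance estimation, hyperspectral imaging and sparse phase retrieval. Their recovery from linear measurements can be modeled as

$$
\min_{\mathbf U\in\mathbb U_+}\ \ell(\mathbf U)=\tfrac12\|\mathcal A(\mathbf U)-\boldsymbol b\|^2\quad\text{s.t.}\quad \operatorname{rank}(\mathbf U)\le r,\quad \|\mathbf U\|_0\le s, \tag{1.1}
$$

where $\mathcal A$ is linear and $\mathbb U_+$ is a cone of nonnegative or positive semidefinite matrices. Ding et al. [12] smooth one constraint and penalize the other. They obtain a difference-of-convex (DC) program $\min F-h$ in which both $F$ and $h$ are nonsmooth, and they solve it by siDCA. Their main result [12, Theorem 13] is that, when infinitely many serious steps occur, the iterates satisfy $\sum_k\|\mathbf U^{k+1}-\mathbf U^k\|_F<\infty$ and converge to a stationary point.

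The usual tool for such results is the Kurdyka–Łojasiewicz (KŁ) inequality. It was applied to general descent methods in [1, 7], to majorization-minimization in [6], and to the DC algorithm in [17]. However, the subgradients of $h$ may jump between nearby iterates, so a short step does not directly provide a small subgradient of the objective.

To handle a nonsmooth $h$, Banert and Boţ [2] and Liu et al. [16] used potential functions containing the conjugate $h^*$. This is the shortest earlier route known to us, and it is the one taken in [12]. One proves that the potential decreases, estimates its limiting subdifferential, and shows that it is constant on the cluster set. One then uniformizes the KŁ inequality on that set and sums a recursion involving a concave desingularizing function. The last stages can be delegated to the abstract theorem of Attouch et al. [1]. In either form, the argument rests on the nonsmooth KŁ inequality [4], which is itself a substantial theorem.

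For continuous trajectories a more direct device is available. Kurdyka [15] proved his inequality by selecting, on each level set, a point where the gradient is nearly smallest. The resulting curve is called a *talweg*, and its length controls the length of gradient trajectories; see D'Acunto and Kurdyka [9] and Bolte et al. [5]. Daniilidis and Drusvyatskiy [10, Theorem 4.4] extended the argument to sweeping processes. Length estimates for discrete methods, such as that of Josz [14], are usually deduced afterwards from a KŁ inequality.

In this paper, Kurdyka's selection is made among the *steps of the algorithm*. A step carries its own convex subgradients, so no nonconvex subdifferential calculus is needed. We also attach one free scalar to each step, which lets a step of length $d$ occupy a whole interval of levels, of length proportional to $d^2$. Finite length then follows by integrating over disjoint intervals. The conjugate, the cluster set analysis, the uniformization, the desingularizing function and the recursion all drop out. The only inequality of KŁ type that remains is Proposition 2, which is proved in full.

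### 1.1. Notations and preliminaries

Let $\mathbb U$ be $\mathbb R^{m\times n}$, the symmetric matrices $\mathbb S^n$, or the Hermitian matrices $\mathbb H^n$, with $m=n$ in the last two cases. Accordingly, $\mathbb U_+$ is $\mathbb R^{m\times n}_+$, $\mathbb S^n_+$ or $\mathbb H^n_+$, and $\delta_{\mathbb U_+}$ is its indicator function. We regard $\mathbb U$ as a real Euclidean space with $\langle\mathbf U,\mathbf V\rangle=\operatorname{Re}\operatorname{tr}(\mathbf U^*\mathbf V)$, norm $\|\cdot\|_F$ and fixed orthonormal coordinates. The symbol $\partial$ always denotes the convex subdifferential.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. The following textbook facts are used.

- **(F1)** The subdifferential of a proper closed convex function has closed graph. A finite convex function on $\mathbb U$ is continuous, and its subgradients over any bounded set form a bounded set [18, Corollary 10.1.1, Theorems 24.4 and 24.7].
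- **(F2) Tarski–Seidenberg principle.** A set defined from semialgebraic sets by finitely many logical connectives and quantifiers over real variables is semialgebraic [3, Proposition 2.2.4].
- **(F3) Monotonicity theorem.** Let $T\subset\mathbb R$ and $\varphi:T\to\mathbb R$ be semialgebraic. After finitely many points are removed, $T$ is a finite union of disjoint open intervals, on each of which $\varphi$ is $C^1$ and monotone, possibly constant [13, 4.1].

## 2. The DC model for sparse and low-rank matrix recovery

Fix $\mu,c,\tau>0$ and integers $1\le r\le\min(m,n)$ and $1\le s\le mn$. Put $\alpha=1/\mu$. As in [12], the set $C$ and the functions $P_1,P_2$ depend on the cone.

- For $\mathbb S^n_+$ and $\mathbb H^n_+$, let $C=\{\mathbf Y\in\mathbb U:\|\mathbf Y\|_0\le s,\ \max_{i,j}|\mathbf Y_{ij}|\le\tau\}$. Let $P_1$ be the trace, and $P_2$ the sum of the $r$ largest singular values.
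- For $\mathbb R^{m\times n}_+$, let $C=\{\mathbf Y\in\mathbb U:\operatorname{rank}(\mathbf Y)\le r,\ \sigma_{\max}(\mathbf Y)\le\tau\}$. Let $P_1$ be the sum of the entries, and $P_2$ the sum of the $s$ largest absolute values of entries.

On $\mathbb U_+$, the linear function $P_1$ equals the nuclear norm in the first case and the $l_1$-norm in the second. Hence $P_1\ge P_2$ on $\mathbb U_+$. Define

$$
f(\mathbf U)=\ell(\mathbf U)+\tfrac\alpha2\|\mathbf U\|_F^2+cP_1(\mathbf U),\qquad
h(\mathbf U)=\max_{\mathbf Y\in C}\big\{\alpha\langle\mathbf U,\mathbf Y\rangle-\tfrac\alpha2\|\mathbf Y\|_F^2\big\}+cP_2(\mathbf U).
$$

The DC program of [12] is

$$
\min_{\mathbf U\in\mathbb U_+}\ J(\mathbf U)=f(\mathbf U)-h(\mathbf U). \tag{2.1}
$$

The function $F=f+\delta_{\mathbb U_+}$ is proper, closed and $\alpha$-strongly convex, with $\partial F=\nabla f+\partial\delta_{\mathbb U_+}$. A point $\mathbf U$ is *stationary* for (2.1) if $\partial F(\mathbf U)\cap\partial h(\mathbf U)\ne\emptyset$.

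**Lemma 1.** *The functions $f$ and $h$ are finite, convex and semialgebraic. For every $\beta\in\mathbb R$, the set $\Omega_\beta=\{\mathbf U\in\mathbb U_+:J(\mathbf U)\le\beta\}$ is compact and semialgebraic.*

*Proof.* The function $f$ is a convex quadratic, $\mathbb U_+$ is closed and semialgebraic, and $C$ is nonempty, compact and semialgebraic. In the two cases above, $P_2(\mathbf U)$ equals, respectively,

$$
\max\{\operatorname{Re}\operatorname{tr}(\mathbf X^*\mathbf U\mathbf Y):\mathbf X^*\mathbf X=\mathbf Y^*\mathbf Y=\mathbf I_r\},\qquad
\max\{\langle\mathbf X,\mathbf U\rangle:\mathbf X_{ij}\in\{0,\pm1\},\ \|\mathbf X\|_0\le s\},
$$

the first expression being Ky Fan's formula. Thus $h$ is a sum of two maxima of affine functions over compact semialgebraic parameter sets. It is therefore finite and convex, and it is semialgebraic by (F2). It follows that $\Omega_\beta$ is closed and semialgebraic. It is bounded because, on $\mathbb U_+$,

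$$
J=\ell+\tfrac\alpha2\operatorname{dist}^2(\cdot,C)+c(P_1-P_2)\ \ge\ \tfrac\alpha2\operatorname{dist}^2(\cdot,C).\qquad\blacksquare
$$

**Remark 1.** In [12, Theorem 7], level-boundedness is derived from a restricted isometry property of order $\min(m,n)$, which forces $\mathcal A$ to be injective. Lemma 1 holds for every $\mathcal A$.

## 3. Inexact DCA with sieving strategy

### 3.1. The algorithm

The sieving strategy comes from [11]. Algorithm 1 restates [12, Algorithm 3] with stopping tolerance zero, which is the setting of the convergence theorem.

> **Algorithm 1** (siDCA for (2.1))
>
> **Step 0.** Take $\kappa\in(0,1)$, nonnegative numbers $\epsilon_k\downarrow0$, $\mathbf U^0\in\mathbb U_+$ and $\mathbf W^0\in\partial h(\mathbf U^0)$. Start with $k=0$.
>
> **Step 1.** Minimize $F-\langle\mathbf W^k,\cdot\rangle$ approximately, obtaining $\mathbf V^{k+1}$ and $\Delta^{k+1}$ with
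> $$\mathbf W^k+\Delta^{k+1}\in\partial F(\mathbf V^{k+1}),\qquad\|\Delta^{k+1}\|_F\le\epsilon_{k+1}. \tag{3.1}$$
>
> **Step 2.** If $\mathbf V^{k+1}=\mathbf U^k$ and $\Delta^{k+1}=\mathbf 0$, output $\mathbf U^k$ and stop.
>
> **Step 3.** Test the sieving condition
> $$\|\Delta^{k+1}\|_F<\tfrac\alpha2(1-\kappa)\|\mathbf V^{k+1}-\mathbf U^k\|_F. \tag{3.2}$$
> If it holds (a *serious step*), put $\mathbf U^{k+1}=\mathbf V^{k+1}$ and take any $\mathbf W^{k+1}\in\partial h(\mathbf U^{k+1})$. Otherwise (a *null step*), put $\mathbf U^{k+1}=\mathbf U^k$ and $\mathbf W^{k+1}=\mathbf W^k$. Increase $k$ by one and return to Step 1.

At every iteration, $\mathbf U^k\in\mathbb U_+$ and $\mathbf W^k\in\partial h(\mathbf U^k)$. Write $d_k=\|\mathbf U^{k+1}-\mathbf U^k\|_F$. This number is positive at serious steps and zero at null steps.

### 3.2. Convergence analysis of siDCA

Fix $\beta\ge J(\mathbf U^0)$. We collect in one set all the steps that the algorithm could accept inside $\Omega_\beta$.

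**Definition 1.** A tuple $\xi=(d,\rho,\mathbf U,\mathbf V,\mathbf W,\Delta)\in\mathbb R^2\times\Omega_\beta^2\times\mathbb U^2$ is an *admissible step* if

$$
\mathbf W\in\partial h(\mathbf U),\quad \mathbf W+\Delta\in\partial F(\mathbf V),\quad d=\|\mathbf V-\mathbf U\|_F,\quad\|\Delta\|_F\le\alpha d,\quad 0\le\rho\le d. \tag{3.3}
$$

Its *length* is $d$, and its *level* is

$$
\Lambda(\xi)=f(\mathbf V)-h(\mathbf U)-\langle\mathbf W,\mathbf V-\mathbf U\rangle+\tfrac\alpha2\rho^2. \tag{3.4}
$$

The set of admissible steps is denoted by $\Sigma$, and the set of their levels by $T=\Lambda(\Sigma)$.

For $\rho=0$, the level is the value at $\mathbf V$ of the convex surrogate of $J$ built at $\mathbf U$. It agrees with the value at $(\mathbf V,\mathbf W)$ of the primal-dual function of [2]. Varying $\rho$ lets a single step of the algorithm fill an interval of levels.

**Proposition 1.** *The serious steps $k$ of siDCA can be assigned pairwise disjoint open intervals $I_k$, of length $\frac{\kappa\alpha}{2}d_k^2$, such that each $t\in I_k$ is the level of an admissible step of length $d_k$.*

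The next result does not refer to any particular run. It shows that short steps can occur only on a small set of levels.

**Proposition 2.** *There is an integrable function $\omega:T\to[0,\infty)$ such that, for all but finitely many $t\in T$, the length $d$ of every admissible step of level $t$ satisfies*

$$
1\le d\,\omega(t). \tag{3.5}
$$

Integrating (3.5) over the intervals $I_k$ leads to the main theorem. All three proofs are given in Appendix A.

**Theorem 3** (Global sequential convergence of siDCA). *There is a constant $L<\infty$, depending only on problem (2.1) and on $\beta$, such that every run of Algorithm 1 with $J(\mathbf U^0)\le\beta$ has the following properties.*

1. *$\sum_k\|\mathbf U^{k+1}-\mathbf U^k\|_F\le L/\kappa$.*
2. *If the run stops, its output is a stationary point of (2.1).*
3. *If the run does not stop, then $\{\mathbf U^k\}$ and $\{\mathbf V^k\}$ converge to the same stationary point of (2.1).*

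**Remark 2.** Theorem 3 contains [12, Theorem 13]. It also contains the results on finitely many serious steps and on the subsequence of serious steps [12, Theorems 9, 10 and 12], so these need no separate treatment.

**Remark 3.** The matrix structure enters only through Lemma 1. The same proof applies to any closed convex semialgebraic set $\mathbb U_+$ and any finite convex semialgebraic $f$ and $h$, provided $f$ is $\alpha$-strongly convex and $\Omega_\beta$ is bounded.

## 4. Conclusion

The convergence of siDCA was obtained by comparing its steps with one curve of shortest admissible steps. The subgradients of $h$ may jump along a run, but along this curve they have finite variation, and this is all the proof needs. The argument gives the theorem of [12] for an arbitrary measurement operator, with a length bound that is uniform over starting points in a sublevel set, subgradient choices and inner solvers.

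## A. Proof of convergence of siDCA

### Proof of Proposition 1

Let step $k$ be serious, and put

$$
a_k=f(\mathbf U^{k+1})-h(\mathbf U^k)-\langle\mathbf W^k,\mathbf U^{k+1}-\mathbf U^k\rangle.
$$

Since $\mathbf W^k\in\partial h(\mathbf U^k)$, we have $J(\mathbf U^{k+1})\le a_k$. By (3.1) and the strong convexity of $F$,

$$
f(\mathbf U^k)\ge f(\mathbf U^{k+1})-\langle\mathbf W^k+\Delta^{k+1},\mathbf U^{k+1}-\mathbf U^k\rangle+\tfrac\alpha2d_k^2.
$$

Subtracting $h(\mathbf U^k)$ and using (3.2) gives

$$
J(\mathbf U^k)\ge a_k-\|\Delta^{k+1}\|_F\,d_k+\tfrac\alpha2d_k^2\ge a_k+\tfrac{\kappa\alpha}2d_k^2.
$$

Null steps leave $J(\mathbf U^k)$ unchanged. Hence $\{J(\mathbf U^k)\}$ is nonincreasing, every $\mathbf U^k$ lies in $\Omega_\beta$, and the intervals

$$
I_k=\big(a_k,\ a_k+\tfrac{\kappa\alpha}2d_k^2\big)\subset\big(J(\mathbf U^{k+1}),\,J(\mathbf U^k)\big)
$$

are pairwise disjoint. Each $t\in I_k$ equals $a_k+\frac\alpha2\rho^2$ for some $\rho\in(0,d_k)$. Then $(d_k,\rho,\mathbf U^k,\mathbf U^{k+1},\mathbf W^k,\Delta^{k+1})$ is an admissible step of level $t$. ∎

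### Proof of Proposition 2

By Lemma 1 and (F1), $\Sigma$ is compact and $\Lambda$ is continuous. Both are semialgebraic by (F2), because each inclusion in (3.3) is a universally quantified subgradient inequality.

For $t\in T$, let

$$
\gamma(t)=\big(d(t),\rho(t),\mathbf U(t),\mathbf V(t),\mathbf W(t),\Delta(t)\big)
$$

be the lexicographically smallest point of the nonempty compact set $\{\xi\in\Sigma:\Lambda(\xi)=t\}$. It is obtained by minimizing the coordinates one after another. Since the length is the first coordinate, $\gamma(t)$ is a shortest admissible step of level $t$. It therefore suffices to prove (3.5) for $d=d(t)$.

The map $\gamma$ is bounded. It is semialgebraic by (F2), since being lexicographically smallest is a quantified condition. Apply (F3) to its coordinates and to $f(\mathbf V(\cdot))$ and $h(\mathbf U(\cdot))$. This gives a finite set $Z\subset T$ such that $T\setminus Z$ consists of finitely many open intervals, on each of which all these functions are $C^1$ and monotone. A bounded monotone $C^1$ function has an integrable derivative. Hence

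$$
\omega=\alpha\|\mathbf V'\|_F+\|\mathbf W'\|_F+\alpha|\rho'|,
$$

extended by zero on $Z$, is integrable on $T$.

Fix $t\in T\setminus Z$. We use the classical argument for the convex chain rule (cf. [8, Lemme 3.3]). By the two inclusions in (3.3), and since $F=f$ on $\Omega_\beta$, the functions

$$
\theta\mapsto h(\mathbf U(\theta))-\langle\mathbf W(t),\mathbf U(\theta)\rangle,\qquad
\theta\mapsto f(\mathbf V(\theta))-\langle\mathbf W(t)+\Delta(t),\mathbf V(\theta)\rangle
$$

are minimal at $\theta=t$. Their derivatives vanish there, so at $t$,

$$
(h\circ\mathbf U)'=\langle\mathbf W,\mathbf U'\rangle,\qquad(f\circ\mathbf V)'=\langle\mathbf W+\Delta,\mathbf V'\rangle.
$$

Differentiating the identity $t=\Lambda(\gamma(t))$ now gives

$$
\begin{aligned}
1&=\langle\mathbf W+\Delta,\mathbf V'\rangle-\langle\mathbf W,\mathbf U'\rangle-\langle\mathbf W,\mathbf V'-\mathbf U'\rangle-\langle\mathbf W',\mathbf V-\mathbf U\rangle+\alpha\rho\rho'\\
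&=\langle\Delta,\mathbf V'\rangle-\langle\mathbf W',\mathbf V-\mathbf U\rangle+\alpha\rho\rho'\\
&\le d(t)\,\omega(t),
\end{aligned}
$$

where the last line follows from the Cauchy–Schwarz inequality and (3.3). ∎

### Proof of Theorem 3

For statement (1), let step $k$ be serious. Propositions 1 and 2 give $1\le d_k\,\omega(t)$ for all but finitely many $t\in I_k$. Integrating over $I_k$ and dividing by $d_k>0$, we obtain $\frac{\kappa\alpha}2d_k\le\int_{I_k}\omega$. The intervals $I_k$ are disjoint subsets of $T$, and $d_k=0$ at null steps. Therefore

$$
\sum_kd_k\le\frac L\kappa,\qquad L=\frac2\alpha\int_T\omega(t)\,\mathrm dt<\infty.
$$

Here $T$ and $\omega$ were constructed from (2.1) and $\beta$ alone.

For statement (2), the stopping test and (3.1) give $\mathbf W^k\in\partial F(\mathbf U^k)\cap\partial h(\mathbf U^k)$.

For statement (3), the sequence $\{\mathbf U^k\}$ is Cauchy by statement (1). Let $\overline{\mathbf U}$ be its limit. At a serious step $\mathbf V^{k+1}=\mathbf U^{k+1}$, while at a null step (3.2) fails and $\mathbf U^{k+1}=\mathbf U^k$. In both cases,

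$$
\|\mathbf V^{k+1}-\mathbf U^{k+1}\|_F\le\frac{2\epsilon_{k+1}}{\alpha(1-\kappa)},
$$

so $\mathbf V^k\to\overline{\mathbf U}$ as well. By (F1), $\{\mathbf W^k\}$ is bounded and has a subsequence converging to some $\overline{\mathbf W}$. Since $\Delta^{k+1}\to\mathbf 0$ and both subdifferentials have closed graphs, we may pass to the limit along this subsequence in

$$
\mathbf W^k\in\partial h(\mathbf U^k),\qquad\mathbf W^k+\Delta^{k+1}\in\partial F(\mathbf V^{k+1}).
$$

This yields $\overline{\mathbf W}\in\partial h(\overline{\mathbf U})\cap\partial F(\overline{\mathbf U})$, so $\overline{\mathbf U}$ is stationary. ∎
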